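\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Ne}{\mathbb{N}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Blg}{\mathcal{B}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\qB}{q_{\mathrm{B}}}

\begin{document}

\title{Order-Optimal Compression-Based PAC Bounds\\for General Scenario Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scenario decision is computed from $N$ sampled constraints, and a confidence bound limits the probability that its risk exceeds a tolerance $\epsilon$.
We study stable, consistent algorithms whose compression size is at most $d$ on every input, without any nondegeneracy assumption.
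We lower Berger's confidence bound for this class and prove a matching lower bound, up to an absolute constant, for all $N\geq d\geq2$ and all $\epsilon$.
For $N\epsilon\geq d$, the worst-case probability has order $\sqrt{1+d(1-\epsilon)}\binom{N}{d}\epsilon^d(1-\epsilon)^{N-d}$.
Thus the binomial bound known for optimization-based algorithms fails in this class by an unbounded factor.
When $r$ constraints may be discarded, our bound improves Berger's by a factor $\epsilon^r$ for large $N$, and it is then optimal up to an absolute constant if $d\geq\max\{r,4\}$.
\end{abstract}

\begin{IEEEkeywords}
Scenario approach, sample compression, statistical learning.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} engineering decisions must respect a random constraint whose distribution is known only through data.
In \emph{scenario decision making}~\cite{campi2008,calafiore2010,campi2011}, one observes $N$ independent instances of the constraint, the \emph{scenarios}, and picks a decision compatible with all or most of them.
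The \emph{risk} of this decision is the probability that it violates a new instance.
A \emph{confidence bound} is a distribution-free upper bound on the probability that the risk exceeds a tolerance $\epsilon$.

We consider bounds in terms of the \emph{compression size} $d$~\cite{littlestone1986,floyd1995}, the number of scenarios that always suffices to reproduce the decision.
For convex programs and for nondegenerate problems, the optimal bound is a binomial tail with $d$ terms~\cite{campi2008,calafiore2010}.
For general stable algorithms, Berger~\cite{berger2025} proved a larger bound and left open whether it can be improved or is optimal.
Calafiore~\cite{calafiore2026} has since shown that a binomial tail with $d+1$ terms is valid for \emph{ordered} algorithms, which include those that minimize a cost.
This tail can be smaller than Berger's bound by a factor of order $\sqrt d$.

The contribution of this paper is to determine the optimal bound for general stable algorithms up to an absolute constant.
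We first lower Berger's bound under the same assumptions (Theorem~\ref{thm:upper}).
Our main result (Theorem~\ref{thm:lower}) is a matching lower bound, which shows that the factor $\sqrt d$ is necessary.
We then treat algorithms that discard $r$ constraints, where our gain over~\cite{berger2025} is exponential in $r$ (Theorem~\ref{thm:discard}).

\subsection*{Related work}

\emph{Wait-and-judge} bounds~\cite{garatti2021,campi2023} use the compression size of the observed sample.
Paccagnan and Tirlea~\cite{paccagnan2026} proved that the bound of~\cite{campi2023} is tight, using compressions whose size ranges from $0$ to $N$.
In the same setting, Calafiore~\cite[Proposition~2]{calafiore2026} gave an unordered algorithm that violates his binomial bound.
These examples do not apply here, because they need more than $d$ scenarios on some inputs.
The distinction matters: Calafiore's example is nondegenerate, and nondegenerate algorithms with compression size $d$ obey the classical binomial bound.

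Stable algorithms correspond to violator spaces~\cite{gartner2008}, and Berger's bound is an analogue of Tuza's inequality for weakly cross-intersecting set pairs~\cite{tuza1987}.
Kir\'aly et al.~\cite{kiraly2012} built such set pairs exceeding the binomial count by a factor $2-o(1)$.
Set pairs prescribe the decision on some inputs only.
We must also compress all remaining inputs to $d$ scenarios, and much of our construction serves this purpose.

\textit{Notation.}
We write $\Ne=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$.
The cardinality of a finite set $B$ is $\#B$, and the length of $R\subseteq\Re$ is $|R|$.
The letters $c$ and $C$, with or without indices, denote positive absolute constants, and the constants in $O(\cdot)$ are absolute.

\section{Problem Statement and Background}

We use the setting of~\cite{berger2025}.
Let $X$ be a set of decisions and $Z\subseteq2^X$ a set of constraints.
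A decision $x$ \emph{satisfies} $z$ when $x\in z$ and \emph{violates} it otherwise.
A \emph{scenario decision algorithm} is a map $\Alg$ from finite tuples $\vz=(z_1,\ldots,z_N)$ of constraints to $X$.
Measurability is assumed throughout.

\begin{definition}
The \emph{risk} of $x$ under a distribution $\Prob$ on $Z$ is $V_\Prob(x)=\Prob[\{z:x\notin z\}]$.
A function $q$ is a \emph{confidence bound} for $\Alg$ if $\Prob^N[V_\Prob(\Alg(\vz))>\epsilon]\leq q(N,\epsilon)$ for every $\Prob$.
\end{definition}

\begin{assumption}\label{assum}
The algorithm $\Alg$ is \emph{permutation invariant}, meaning that it ignores the order of its inputs.
It is also \emph{stable}: appending to $\vz$ a constraint satisfied by $\Alg(\vz)$ leaves the output unchanged.
\end{assumption}

\subsection{Compression Sets}

\begin{definition}
A set $I\subseteq[N]$ is a \emph{compression set} for $\vz\in Z^N$ if the subtuple $\vz_I$ satisfies $\Alg(\vz_I)=\Alg(\vz)$.
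The \emph{compression size} $\rho(\Alg)$ is the least $d$ such that every tuple has a compression set with at most $d$ elements.
\end{definition}

From now on $d\geq1$ and $\epsilon\in(0,1)$, and we abbreviate
\begin{gather*}
\beta_m=\binom md\epsilon^d(1-\epsilon)^{m-d},\qquad \Gamma=\sqrt{1+d(1-\epsilon)},\\
\mu_m=\min\Big\{1,\frac{d}{(m+1)\epsilon}\Big\}.
\end{gather*}

\section{Consistent Algorithms}

An algorithm is \emph{consistent} if its output satisfies every constraint in its input.
Let $q^\star(N,\epsilon)$ be the supremum of $\Prob^N[V_\Prob(\Alg(\vz))>\epsilon]$ over all $X,Z,\Prob$ and all consistent $\Alg$ that satisfy Assumption~\ref{assum} and $\rho(\Alg)\leq d$.
This is the optimal confidence bound for the class.

\subsection{Previous Bounds in the Literature}

\begin{theorem}\label{thm:old}
Let $\Alg$ be consistent and satisfy Assumption~\ref{assum}, with $\rho(\Alg)\leq d\leq N$.
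Then $\Prob^N[V_\Prob(\Alg(\vz))>\epsilon]$ is at most
\begin{enumerate}
\item $\qB(N,\epsilon)=\binom Nd\min_{d\leq m\leq N}\binom md^{-1}(1-\epsilon)^{N-m}$; see \cite[Theorem~2]{berger2025};
\item $\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}$, if the minimal compression set is almost surely unique at every sample size (nondegeneracy); see~\cite{calafiore2010} and~\cite[(9)]{calafiore2026};
\item $\sum_{i=0}^{d}\binom Ni\epsilon^i(1-\epsilon)^{N-i}$, if $\Alg$ is ordered in the sense of \cite[Definition~5]{calafiore2026}; see~\cite[Theorem~1]{calafiore2026}.
\end{enumerate}
\end{theorem}

For $d\geq2$, at least half of the last term in item 3) is needed~\cite[(3)]{calafiore2026}.
To our knowledge, no lower bound on $q^\star$ exceeding item 3) has been published.

\subsection{Our Bounds}

\begin{theorem}\label{thm:upper}
For all $N\geq d$,
\[
q^\star(N,\epsilon)\leq\binom Nd\min_{d\leq m\leq N}\mu_m\binom md^{-1}(1-\epsilon)^{N-m}.
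\]
The right-hand side is strictly smaller than $\qB(N,\epsilon)$ whenever $(N+1)\epsilon>d$.
\end{theorem}

The gain is modest.
As $\epsilon\to0$ with $N\epsilon\geq d+1$, the ratio of the two bounds tends to $e(d/(d+1))^{d+1}$, which is about $0.81$ for $d=2$ and tends to one as $d$ grows.
Our main result shows that no bound can gain more than a constant factor.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $N\geq d\geq2$ and $\epsilon\in(0,1)$,
\[
q^\star(N,\epsilon)\geq c\,\qB(N,\epsilon).
\]
If moreover $N\epsilon\geq d$, then $c\,\Gamma\beta_N\leq q^\star(N,\epsilon)\leq7\,\Gamma\beta_N$.
\end{theorem}

\begin{remark}
For $N\epsilon\geq2d$, each term in item 3) of Theorem~\ref{thm:old} is at most half the next, so the sum is at most $2\beta_N$.
General algorithms therefore exceed that bound by a factor of order $\Gamma$.
The constant $c$ given by our proof is extremely small, so this is a statement about large $d$.
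\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $V_n$ be the risk of $\Alg$ on $n$ independent scenarios.
We combine the subsampling idea of~\cite{berger2025} with the classical bound on the mean risk~\cite{gartner2001,calafiore2005}.

\begin{lemma}\label{lem:sub}
For $d\leq m\leq n$ and measurable $\varphi\geq0$,
\[
\Exp[\varphi(V_n)]\leq\binom nd\binom md^{-1}\Exp[\varphi(V_m)(1-V_m)^{n-m}].
\]
Moreover, $\Prob^m[V_m>\epsilon]\leq\mu_m$.
\end{lemma}

\begin{proof}
By consistency and Assumption~\ref{assum}, supersets of compression sets are compression sets.
Hence $\vz\in Z^n$ has at least $\binom{n-d}{m-d}$ compression sets $I$ of size $m$.
For each of them, $\Alg(\vz_I)$ has risk $V_n$ and satisfies the other $n-m$ scenarios.
Summing over $I$ and taking expectations gives
\[
\tbinom{n-d}{m-d}\Exp[\varphi(V_n)]\leq\tbinom nm\Exp[\varphi(V_m)(1-V_m)^{n-m}],
\]
which is the first claim.
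For $\varphi=1$ and $n=m+1$ it reads $\Exp[V_m]\leq d/(m+1)$, and Markov's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:sub} with $n=N$ and $\varphi$ the indicator of $(\epsilon,1]$.
For strictness, note that $\qB=\beta_N/\max_{d\leq m\leq N}\beta_m$, and that $\beta_{m+1}\geq\beta_m$ exactly when $(m+1)\epsilon\leq d$.
The maximum is thus attained at $m=\min\{N,\lfloor d/\epsilon\rfloor\}$, where $\mu_m<1$ if $(N+1)\epsilon>d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We build an algorithm that inspects a set of length $d$ and keeps the sample points found there.
For a fixed set and a unit-rate Poisson sample, the number of points is exactly $d$ with probability about $d^{-1/2}$.
We raise this probability to order $\Gamma d^{-1/2}$ by correcting the count at successively finer scales, while never keeping more than $d$ points.

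We use three standard facts about a Poisson variable $\xi$ of mean $\ell\geq1$.
\beg in{itemize}
\item[(P1)] $\Pr[\xi=i]\geq c/\sqrt\ell$ if $i\in\Ne$ and $|i-\ell|\leq3\sqrt\ell$.
\item[(P2)] $\Pr[|\xi-\ell|\geq x\sqrt\ell]\leq2e^{-x^2/4}$ for $0\leq x\leq\sqrt\ell$.
\item[(P3)] The fifth finite difference of the mass function has $1$-norm at most $\sqrt{5!/\ell^5}$. Indeed, it is the mass function times a Charlier polynomial of second moment $5!/\ell^5$.
\end{itemize}

\subsubsection{From partitions to algorithms}

A \emph{board} $Y$ is a finite union of bounded intervals, and a \emph{configuration} is a finite set $\omega\subseteq Y$.
We write $\Pr$ for the law of the unit-rate Poisson process on $Y$.
Different boards are always placed disjointly.

\begin{definition}
A \emph{cell} is a set of the form
\[
\{\omega:\ \omega\cap W=\emptyset,\ B\subseteq\omega\text{ for some }B\in\mathcal G\},
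\]
where $W\subseteq Y$ and $\mathcal G$ is a nonempty family of configurations avoiding $W$.
Its \emph{cost} is $\max_{B\in\mathcal G}\#B$.
An \emph{exact} cell is a set $\{\omega:\omega\cap R=B\}$, corresponding to $W=R\setminus B$ and $\mathcal G=\{B\}$.
It has \emph{region} $R$, \emph{base} $B$ and \emph{volume} $|R|$.
A \emph{partition} of $Y$ is a partition of its configurations into cells, and its cost is the largest cost of a cell.
\end{definition}

Singletons are exact cells, with $R=Y$.
So is the set of all configurations, with $R=\emptyset$; we then say that the board is \emph{unread}.
Each partition below uses only finitely many regions.
We need the following facts.
\begin{itemize}
\item[(F1)] A product of cells on disjoint boards is a cell, and costs add. If the factors are exact, so is the product, and volumes add.
\item[(F2)] A cell of cost at most $H\in\Ne$ can be \emph{split at $H$}. Its members with fewer than $H$ points become singletons. The others, if any, form one cell of cost $H$, generated by the members with exactly $H$ points.
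\item[(F3)] In any partition, the exact cells whose cost and volume differ by more than $a$ have total probability at most $|Y|/a^2$. Indeed, conditionally on an exact cell, $\#\omega-|Y|$ has mean $\#B-|R|$, and $\#\omega$ has variance $|Y|$.
\end{itemize}

Call a cell \emph{full} if it is exact and its cost and volume both equal $d$.

\begin{lemma}\label{lem:alg}
Each partition of $Y$ of cost at most $d$ defines a consistent algorithm $\Alg$ that satisfies Assumption~\ref{assum} and $\rho(\Alg)\leq d$.
If $|Y|<d/\epsilon$ and the full cells have total probability $\theta$, then $q^\star(N,\epsilon)\geq\theta\sqrt{2\pi d}\,\beta_N$.
\end{lemma}

\begin{proof}
Let the decisions be the cells and the real numbers.
For $y\in\Re$, let $z_y$ consist of the cells with $y\notin W$ and of the number $y$, which only keeps the constraints distinct.
Let $\Alg(z_{y_1},\ldots,z_{y_N})$ be the cell containing $\omega=\{y_1,\ldots,y_N\}\cap Y$.
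This map is permutation invariant and consistent.
It is stable because a cell is closed under adding points outside $W$.
Any $B\in\mathcal G$ with $B\subseteq\omega$ lies in the same cell, so $\rho(\Alg)\leq d$.

Draw $y$ uniformly from a superset of $Y$ of length $T<d/\epsilon$.
Full cells then have risk $d/T>\epsilon$.
The $d$-tuples that enumerate their bases have Lebesgue measure $\theta e^dd!$, so the output is a full cell with probability
\begin{equation}\label{eq:full}
\binom Nd\frac{\theta e^dd!}{T^d}\Big(1-\frac dT\Big)^{N-d}.
\end{equation}
Let $T\uparrow d/\epsilon$ and use $d!\geq\sqrt{2\pi d}\,(d/e)^d$.
\end{proof}

The theorem will follow from the next lemma, whose proof takes up most of this subsection.

\begin{lemma}\label{lem:key}
For all $d\geq2$ and $\epsilon\in(0,1)$, some board of length at most $(2-\epsilon)d$ has a partition of cost at most $d$ whose full cells have total probability at least $c\,\Gamma/\sqrt d$.
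\end{lemma}

\subsubsection{Steering the cost}

Our tool is a board that can be partitioned in two ways, with predictably different costs.

\begin{definition}
Let $s\geq1$ be an integer.
An \emph{$(s,A,\eta)$-shifter} is a board of length at most $A^2$ with two partitions $\mathcal P_0,\mathcal P_1$ and two functions $K,v$ of the configuration.
Both functions take values in $[0,A^2]$ and are constant on every cell of either partition, and $K$ is integer valued.
We require that
\begin{enumerate}
\item every cell of $\mathcal P_b$ has cost at most $K+bs$;
\item with probability at least $1-\eta$ the configuration is \emph{regular}, meaning that $|K-v|\leq A$ and, for both $b$, its cell in $\mathcal P_b$ is exact, has volume $v$, and has cost at least $K+bs-s/4$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:steer}
Let $a_0\geq1$ be an integer.
For $j\in[J]$, put $s_j=\lceil a_{j-1}/2\rceil$ and $a_j=\lfloor3a_{j-1}/4\rfloor$, where $a_{J-1}\geq1$.
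Suppose that $(s_j,A_j,\eta_j)$-shifters exist, and let $D$ be an integer with $\sqrt D\geq2(a_0+\sum_jA_j)$.
Then there is a board, of length between $D$ and $D+\sum_jA_j^2$, with the following property.
For each integer $t\in[D,D+\sqrt D]$, it has a partition of cost at most $t$ in which the exact cells of volume $D$ and cost at least $t-a_J$ have total probability at least
\[
c\,a_0D^{-1/2}\prod\nolimits_j(1-\eta_j).
\]
\end{lemma}

\begin{proof}
The board consists of the shifters and an interval of length $D$.
The sums $K=\sum_jK_j$ and $v=\sum_jv_j$ are at most $D/4$.
Let $\xi$ count the points in the initial segment of length $D-v$ of the interval.
If $\xi\geq t-K$, use the cell $\{\xi\geq t-K\}$, of cost $t-K$, and the partition $\mathcal P_0$ in every shifter.

Otherwise, use the exact cell with that segment as its region, and put $\Delta_0=t-K-\xi$.
For $j=1,\ldots,J$, use $\mathcal P_1$ in shifter $j$ if $\Delta_{j-1}\geq s_j$, and $\mathcal P_0$ if not.
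Obtain $\Delta_j$ from $\Delta_{j-1}$ by adding $K_j$ and subtracting the cost of the cell used.
Every $\Delta_j$ is nonnegative, and the total cost is $t-\Delta_J$.

All members of a product cell obtained in this way lead to the same choices, because $K_j$ and $v_j$ are constant on cells.
So these cells form a partition.

Suppose that all shifters are regular and that $1\leq\Delta_0\leq a_0$.
The cell is then exact, of volume $D$.
If $\Delta_{j-1}\leq a_{j-1}$, then $\Delta_j\leq a_{j-1}/2+s_j/4\leq3a_{j-1}/4$.
Hence $\Delta_J\leq a_J$.
Given regular shifters, the condition on $\Delta_0$ allows $a_0$ nonnegative values of $\xi$, all within $2\sqrt D$ of its mean $D-v\in[3D/4,D]$.
Apply (P1).
\end{proof}

\subsubsection{Construction of shifters}

Our two partitions will come from two families of cells that cover almost the same set.
The next lemma lets us repair the discrepancy without exceeding the allowed cost.
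It is where we use degeneracy, that is, cells with several generators.

\begin{lemma}\label{lem:gate}
Let $M\geq1$ and $\delta\geq0$ be integers.
On a board of four intervals, let $S$ be the event that each contains between $M$ and $M+\delta$ points.
Then the complement $S^{\mathrm c}$ is a disjoint union of cells of cost at most $3(M+\delta+1)$.
\end{lemma}

\begin{proof}
Let $y_i$ be $0$, $1$ or $2$ according as the $i$th count is below, in, or above that range.
Consider the seven sets
\[
\begin{array}{l|c|c}
(y_1,y_2)&y_3&y_4\\\hline
y_1=2\text{ or }y_2=2&=1&=1\\
y_1\geq1\text{ or }y_2=2&\neq1&=1\\
y_1=2\text{ or }y_2\geq1&=1&\neq1\\
y_1\geq1\text{ or }y_2\geq1&\neq1&\neq1\\
(0,0)\text{ or }(0,1)&\text{any}&=1\\
(1,0)&=1&\text{any}\\
(0,0)&\text{any}&\neq1
\end{array}
\]
Checking the four cases for $(y_3,y_4)$ shows that they partition $\{0,1,2\}^4\setminus\{(1,1,1,1)\}$.
Any condition on a single $y_i$ is a disjoint union of cells of cost at most $M+\delta+1$.
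In the first four rows, the condition on $(y_1,y_2)$ is a single cell of at most that cost, with $W=\emptyset$.
In the last three rows, one interval is unread.
Conclude by (F1).
\end{proof}

For integers $s\geq1$ and $k\geq2$, put
\[
L=s^2k^{14},\qquad H=s^2k^{15},\qquad\gamma=k^{-31}.
\]

\begin{definition}
An \emph{$(s,k)$-rounder with $p$ labels} is a board of length at most $H$ with a set of at most $p$ \emph{labels} $(\alpha,\nu)\in\Re^2$.
For every integer \emph{input} $y$ with $|y-L|\leq k^{1/10}\sqrt L$, it has a partition of cost at most $H$ with the following property.
With probability at least $1-\gamma$, the cell is exact and is assigned a label $(\alpha,\nu)$ such that its volume is $\nu$ and $\alpha-\gamma s\leq y+\text{cost}\leq\alpha$.
\end{definition}

\begin{lemma}\label{lem:shifter}
There are absolute constants $k_0,C_0$ with the following property.
If $k\geq k_0$ and an $(s,k)$-rounder with $p$ labels exists, then so does an $(s,\,s(kp)^{C_0p},\,C_0/k)$-shifter.
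\end{lemma}

\begin{proof}
\emph{Step 1: offsets.}
Write
\[
(1-\zeta)(k-\zeta-\cdots-\zeta^k)^4=k^4(1-\zeta)+E(\zeta).
\]
Expand the fourth power and use $(1-\zeta)(\zeta+\cdots+\zeta^k)=\zeta-\zeta^{k+1}$.
This shows that $E(0)=0$ and that the absolute values of the coefficients of $E$ sum to at most $30k^3$.
Separate these coefficients by sign as $E=E^+-E^-$, and put
\[
P_0=k^4\zeta+E^-,\qquad P_1=k^4+E^+.
\]
Both are sums of the same number $g\in[k^4,k^4+30k^3]$ of monomials $\zeta^h$, counted with repetition.
The exponents in $P_b$ are the \emph{offsets of side $b$}.
They satisfy $1-b\leq h\leq4k+1$, and all but a fraction $30/k$ of them equal $1-b$.

Let $\xi$ be Poisson with mean $L$, and let $\psi_b$ be the law of $\xi-sh$ for an independent, uniformly chosen offset $h$ of side $b$.
The polynomial $(P_1-P_0)(\zeta^s)$ is $(1-\zeta)^5$ times a polynomial whose coefficients are nonnegative and sum to $s(sk(k+1)/2)^4\leq s^5k^8$.
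By (P3),
\begin{equation}\label{eq:tv}
\|\psi_1-\psi_0\|_1\leq k^{-4}s^5k^8\sqrt{120/L^5}=O(\gamma).
\end{equation}

\emph{Step 2: units.}
A \emph{unit} with offset $h$ consists of an interval of length $L$, containing $\xi$ points, and a rounder.
Split the configurations of the interval at $2L$.
If $\xi-sh$ is an admissible input, which forces $\xi<2L$ for large $k$, use the corresponding partition of the rounder.
Otherwise leave the rounder unread.
This gives a partition of the unit of cost at most $2H$.
Its cells inherit the labels of the rounder, and a cell with label $(\alpha,\nu)$ is exact, with
\begin{equation}\label{eq:unit}
\text{volume}=L+\nu,\qquad \text{cost}-sh\in[\alpha-\gamma s,\alpha].
\end{equation}

Let $\Sigma$ consist of the labels and two more symbols $\bot_0,\bot_1$.
Put $\gamma'=\gamma/\#\Sigma$ and $n=g\lceil(2/\gamma')^{\#\Sigma}\rceil$.
Take $n$ units for each side, using each of its $g$ offsets $n/g$ times.
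Unit $i$ on side $b$ has offset $h_i$.
Its \emph{symbol} $x_i$ is the label of its cell, or $\bot_b$ if there is none.
A configuration thus determines a \emph{word} $x\in\Sigma^{2n}$.

Let $\lambda_b$ be the average law of the symbols on side $b$.
The law of the label given $\xi-sh$ does not depend on $h$, and $\lambda_b(\bot_b)=O(\gamma)$ by (P2).
Hence \eqref{eq:tv} gives $\|\lambda_1-\lambda_0\|_1=O(\gamma)$.
Define a probability vector on $\Sigma$ by
\[
\lambda(a)=\big(\max\{\lambda_0(a),\lambda_1(a)\}+2\gamma'\big)/\Lambda.
\]
The normalizer satisfies $1\leq\Lambda\leq1+O(\gamma)\leq2$.
Put $\tau=1/(n\Lambda)$.

\emph{Step 3: selecting lines.}
A \emph{line of direction $i$} is the set of words obtained by fixing all coordinates except the $i$th.
We select lines by a random greedy process, in the spirit of R\"odl's method~\cite{rodl1985}, arranged so that it can be analyzed exactly.

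Give all words independent \emph{marks} $w(x)$ of law $\lambda$.
The two sides use the same marks and are otherwise processed separately.
On side $b$, treat the $n$ directions in order.
Let $N_i(a)$ count the occurrences of $a$ among the side-$b$ coordinates preceding $i$.
Call this prefix \emph{balanced} if $N_i(a)\leq n(\lambda_b(a)+\gamma')$ for all $a$.
In that case,
\[
u_i:=\prod\nolimits_{a\in\Sigma}\big(\lambda(a)-\tau N_i(a)\big)\geq(\gamma'/2)^{\#\Sigma}\geq\tau.
\]
A line of direction $i$ is \emph{available} if $w(x)=x_i$ for all its words and it meets no line selected earlier on side $b$.
Select each available line with a balanced prefix with probability $\tau/u_i$, using independent coins.

We claim that every line with a balanced prefix is selected with probability exactly $\tau$.
Assume this for the earlier directions, and let $x$ be the word of the line with $x_i=a$.
The earlier lines through $x$ have balanced prefixes.
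Their selections are mutually exclusive, and selecting the one of direction $j$ implies $w(x)=x_j$.
So the event that $w(x)=a$ and $x$ is still uncovered has probability $\lambda(a)-\tau N_i(a)$.
This event involves only marks and coins attached to words and lines that agree with $x$ outside the prefix.
The events for different $a$ are therefore independent.
Thus the line is available with probability $u_i$, which proves the claim.

By Chebyshev's inequality, all side-$b$ prefixes of a random configuration are balanced except with probability $1/(n\gamma'^2)\leq\gamma$.
Averaging also over the selection, the word lies on a selected line of side $b$ with probability at least $(1-\gamma)n\tau=1-O(\gamma)$.
It lies on one with $h_i\neq1-b$ with probability at most $30/k$.

Finally, suppose that the word of a configuration lies on selected lines of both sides, with directions $i$ and $i'$.
Then $x_i=w(x)=x_{i'}$.
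This symbol is a label, because $\bot_b$ occurs only on side $b$.

\emph{Step 4: two families of exact cells.}
Split the unlabeled cells of each unit at $H'=4nH/\gamma$.
Call the resulting cells, and the labeled cells, \emph{atoms}.
The units have total length at most $4nH$, so all atoms of a configuration are exact with probability at least $1-\gamma$.

The configurations whose word lies on a selected line of direction $i$ form a disjoint union of \emph{strips}.
A strip is a product of one atom from each unit other than $i$, with unit $i$ unread.
Its \emph{level} is its cost plus $sh_i$.
Strips of the same side are disjoint.
If exact strips of opposite sides meet, then by Step~3 and \eqref{eq:unit} they have the same volume, and their levels differ by at most $\gamma s$.

Cut $\Re$ into half-open \emph{windows} of length $s/8$, colored alternately black and white, and translate this pattern uniformly at random.
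\emph{Keep} the exact strips whose level lies in a black window.
Let $G_b$ be the union of the kept strips of side $b$.
Let $G_*$ be the union, over both sides, of the kept strips with $h_i\neq1-b$.
On average over the selection and the translation, $\Pr[G_0\cap G_1]\geq1/2-O(\gamma)$, $\Pr[G_0\triangle G_1]=O(\gamma)$ and $\Pr[G_*]=O(1/k)$.
By Markov's inequality, we can fix these random choices so that
\begin{equation}\label{eq:G}
\begin{gathered}
\Pr[G_0\cap G_1]\geq1/4,\qquad\Pr[G_0\triangle G_1]=O(\gamma),\\
\Pr[G_*]=O(1/k).
\end{gathered}
\end{equation}

On a kept strip, let $v'$ be its volume and $F$ the largest integer in the window of its level.
Kept strips that meet have their levels in the same window, so $v'$ and $F$ are well defined on $G_0\cup G_1$.
A kept strip of side $b$ costs at most $F-s+bs$.
If $h_i=1-b$, its cost is within $s/8$ of this bound.

The set $G_b\setminus G_{1-b}$ is a disjoint union of cells, each contained in a kept strip and of cost at most $F+2H$.
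To see this, divide each kept strip of side $b$ according to the Step~2 cell of its unread unit.
If that cell is unlabeled, the piece avoids $G_{1-b}$ by Step~3.
If it is labeled, the piece is a product of atoms, so it lies either inside or outside $G_{1-b}$.

\emph{Step 5: repairing the discrepancy.}
Add four intervals of length $M=2H+s+3$, and let $\Omega$ be the set of their configurations.
Define $S\subseteq\Omega$ as in Lemma~\ref{lem:gate}, with $\delta=\lfloor s/32\rfloor$.
By (P1), $\Pr[S]\geq c(s/\sqrt M)^4\geq c'k^{-30}$.
On the set
\[
\mathcal U=\big((G_0\cap G_1)\times S\big)\cup\big((G_0\triangle G_1)\times\Omega\big),
\]
put $K=F-s+4(M+\delta)$ and $v=v'+4M$.
For each $b$, this same set is the disjoint union of
\[
G_b\times S,\quad(G_b\setminus G_{1-b})\times S^{\mathrm c},\quad(G_{1-b}\setminus G_b)\times\Omega.
\]
Divide the first part into products of kept strips and singletons, which cost at most $K+bs$.
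Divide the other two parts using the pieces from Step~4, with the cells of Lemma~\ref{lem:gate} for $S^{\mathrm c}$ and with $\Omega$ unread.
These cells cost at most
\[
F+2H+3(M+\delta+1)\leq K.
\]
The functions $K$ and $v$ are constant on all these cells.

On $((G_0\cap G_1)\setminus G_*)\times S$, for both $b$, the cell is exact, has volume $v$, and costs at least $K+bs-s/8-4\delta\geq K+bs-s/4$.
By \eqref{eq:G}, $\Pr[\mathcal U]\geq\Pr[S]/4$, and the rest of $\mathcal U$ has conditional probability
\begin{equation}\label{eq:cond}
O(1/k)+O(\gamma/\Pr[S])=O(1/k).
\end{equation}
Since $G_0$ and $G_1$ are unions of products of atoms, the complement of $\mathcal U$ is a disjoint union of cells of cost at most $H''=2nH'+3(M+\delta+1)$.

\emph{Step 6: repetition.}
Take $k^{31}$ copies of this board, of total length $\ell$.
In each copy, split the cells outside $\mathcal U$ at $H''+\lceil k\ell\rceil$.
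Scan the copies in order, passing over those whose cell is a singleton outside $\mathcal U$.
Stop at the first other copy, and leave the later ones unread.

If the scan stops in $\mathcal U$, let $\mathcal P_b$ use the cell from Step~5 there.
Add the cost and the volume of the earlier singletons to $K$ and $v$, respectively.
In all other cases the two partitions share the same cell; let $K$ be its cost and $v=0$.
This defines $\mathcal P_0,\mathcal P_1,K,v$ with property 1).

The scan stops in $\mathcal U$ except with probability $e^{-ck}+1/k$.
By \eqref{eq:cond} and (F3), the configuration is regular except with probability $O(1/k)$, provided that $A\geq\sqrt{k\ell}+s$.
Since $n=(kp)^{O(p)}$, the quantities $\ell,K,v$ are at most $s^2(kp)^{O(p)}$.
So we can take $A=s(kp)^{C_0p}$.
\end{proof}

\subsubsection{Reducing the size of shifters}

For large $k$, the empty board is a rounder with $k^{39}$ labels $(\alpha,0)$, where $\alpha$ runs over multiples of $\gamma s$.
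The resulting shifters grow too fast with $k$ to be used at all scales with summable losses.
We use them to build better rounders.

\begin{lemma}\label{lem:rounder}
For all $s\geq1$ and all $k$ above an absolute constant, there is an $(s,k)$-rounder with $k^{1/3}$ labels.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:shifter} to the empty rounder, with one fixed large value in place of $k$.
This gives $(s',C_1s',10^{-4})$-shifters for all $s'\geq1$, where $C_1$ is an integer.
Use them in Lemma~\ref{lem:steer} with $a_0=\sqrt L=sk^7$ and $\sqrt D=(2+8C_1)a_0$, which is allowed because $\sum_js_j\leq4a_0$.
Let $J$ be the first index with $a_J\leq\gamma s$, so that $J\leq1+133\ln k$.
We obtain a board of length $\ell\in[D,2D]$.
Call the exact cells in the conclusion of that lemma \emph{successful}.
For every target $t$ and large $k$, they have probability at least $c(1-10^{-4})^J\geq k^{-1/20}$.

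The rounder scans $U=\lceil k^{1/10}\rceil$ copies of this board.
Let $y'$ be the input $y$ plus the number of points in the copies already passed.
Choose the integer $t\in[D,D+\sqrt D)$ for which $\alpha=y'+t$ is a multiple of $\sqrt D$, and partition the current copy with target $t$.
If its cell is successful, stop.
Otherwise split that cell at $4D$, and continue only if the copy has fewer than $4D$ points.
Copies not reached are unread.
The total length and cost are at most $4DU\leq H$.

By (P2), except with probability
\[
(1-k^{-1/20})^U+2Ue^{-k^{1/5}/4}\leq\gamma,
\]
all copies have $\ell\pm k^{1/10}\sqrt\ell$ points and the scan succeeds at some copy $u$.
The cell is then exact, with volume $\nu=(u-1)\ell+D$ and $y+\text{cost}\in[\alpha-\gamma s,\alpha]$.
Moreover, $\alpha$ is a multiple of $\sqrt D$ within $O(Uk^{1/10}\sqrt D)$ of $L+\nu$.
So $O(U^2k^{1/10})\leq k^{1/3}$ labels suffice.
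\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By Lemmas~\ref{lem:shifter} and~\ref{lem:rounder}, there are $(s,\,s\exp(k^{2/5}),\,C_0/k)$-shifters for all $s$ and all large $k$.
In Lemma~\ref{lem:steer}, continue until $a_J=0$, and take $k=k_1j^2$ for shifter $j$, where $k_1$ is a large absolute integer.
Then $\prod_j(1-\eta_j)\geq1/2$, and
\[
\sum\nolimits_jA_j\leq a_0\sum\nolimits_{j\geq1}(3/4)^{j-1}\exp\big(k_1^{2/5}j^{4/5}\big).
\]
The series converges, so $a_0+\sum_jA_j\leq C_2a_0$.
Choose $a_0=\lfloor\sqrt{d(1-\epsilon)}/(2C_2)\rfloor$.

If $a_0\geq1$, apply Lemma~\ref{lem:steer} with $D=t=d$.
The board has length at most $d+d(1-\epsilon)$, and the full cells have probability at least $c\,a_0/\sqrt d\geq c'\Gamma/\sqrt d$.

If $a_0=0$, then $\Gamma=O(1)$.
Take two intervals, of lengths $1$ and $d-1$.
The configurations with at least two points in the first or at least $d$ in the second form one cell of cost $d$.
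Make all others singletons.
By (P1), the full cells have probability at least $c/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $2-\epsilon<1/\epsilon$, Lemmas~\ref{lem:alg} and~\ref{lem:key} give
\begin{equation}\label{eq:low}
q^\star(N,\epsilon)\geq c\,\Gamma\beta_N\quad\text{for all }N\geq d.
\end{equation}
The sequence $(\epsilon\beta_m)_{m\geq d}$ is a negative binomial law with standard deviation $\sqrt{(d+1)(1-\epsilon)}/\epsilon\leq\Gamma/\epsilon$.
By Chebyshev's inequality, at most $5\Gamma/\epsilon$ of its terms carry mass at least $3/4$.
Its largest term therefore satisfies
\begin{equation}\label{eq:mode}
\beta_{\lfloor d/\epsilon\rfloor}\geq1/(7\Gamma).
\end{equation}
If $N\epsilon\geq d$, it follows that $q^\star\leq\qB\leq7\Gamma\beta_N$, and \eqref{eq:low} proves both claims.

Suppose now that $N\epsilon<d$.
Split the configurations of an interval of length $d$ at $d$.
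The singletons have volume $d$, so the construction in Lemma~\ref{lem:alg} gives $q^\star\geq\sum_{i<d}\binom Ni\epsilon^i(1-\epsilon)^{N-i}$.
This sum plus $\beta_N$ is at least $1/2$, because the binomial law has a median at most $\lceil N\epsilon\rceil\leq d$.
With \eqref{eq:low}, this gives $q^\star\geq c\geq c\,\qB$.
\end{proof}

\section{Relaxing the Consistency Assumption}

A \emph{sample-and-discard} algorithm has the form $\Blg=\Alg\circ\sigma$, where the selection map $\sigma$ deletes at most $r$ scenarios by an arbitrary rule.
Throughout this section, $\Alg$ is consistent and satisfies Assumption~\ref{assum}, $\rho(\Alg)\leq d$, and $N\geq d+r$.

\subsection{Previous Bounds in the Literature}

Two bounds are known that restrict neither degeneracy nor the selection map.

\begin{theorem}\label{thm:old-discard}
Confidence bounds for $\Blg$ are
\begin{enumerate}
\item $\binom Nd\sum_{i=0}^r\binom{N-d}i\epsilon^i(1-\epsilon)^{N-d-i}$; see \cite[Theorem~4]{margellos2015} and \cite[Theorem~3]{berger2025};
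\item $\binom Nr\binom{N-r}d\min_{d\leq m\leq N-r}\binom md^{-1}(1-\epsilon)^{N-r-m}$; see \cite[Theorem~4]{berger2025}.
\end{enumerate}
\end{theorem}

\subsection{Our Bound}

\begin{theorem}\label{thm:discard}
A confidence bound for $\Blg$ is
\begin{align*}
q(N,\epsilon)&=\binom Nd\min_{d\leq m\leq N-r}\mu_m\binom md^{-1}\Psi_m,\\
\Psi_m&=\max_{u\in[\epsilon,1]}\sum_{i=0}^r\binom{N-d}iu^i(1-u)^{N-m-i}.
\end{align*}
Conversely, there is an absolute constant $c>0$ with the following property.
If $d\geq\max\{r,4\}$ and $N\geq N_0(d,r,\epsilon)$, then some $\Blg$ and $\Prob$ satisfy $\Prob^N[V_\Prob(\Blg(\vz))>\epsilon]\geq c\,q(N,\epsilon)$.
\end{theorem}

If $(N-m)\epsilon\geq r$, the maximum defining $\Psi_m$ is attained at $u=\epsilon$.
Our bound never exceeds either bound of Theorem~\ref{thm:old-discard}.
For item 1), take $m=d$.
For item 2), the union bound gives $\Psi_m\leq\binom{N-d}r(1-\epsilon)^{N-r-m}$.
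As $N\to\infty$, the term $i=r$ dominates, so our bound is at most $(1+o(1))\epsilon^r$ times item 2).

\subsection{Proof of Theorem~\ref{thm:discard}}

\begin{proof}[Upper bound]
As in the Clarkson--Shor method~\cite{clarkson1989}, we sort decisions by the number of scenarios they violate.
If $\Blg(\vz)$ violates exactly $i\leq r$ scenarios, then by stability it is the output of $\Alg$ on the other $N-i$.
The probability to be bounded is thus at most
\[
\sum_{i=0}^r\binom Ni\Exp\big[V_{N-i}^i\boldsymbol1_{V_{N-i}>\epsilon}\big].
\]
Apply Lemma~\ref{lem:sub} to each term with the same $m$, and use $\binom Ni\binom{N-i}d=\binom Nd\binom{N-d}i$.
The sum is at most $\binom Nd\binom md^{-1}\Psi_m\Prob^m[V_m>\epsilon]$, and the last factor is at most $\mu_m$.
\end{proof}

\begin{proof}[Lower bound]
Put $\Phi=\binom Nd\binom{N-d}r\epsilon^{d+r}(1-\epsilon)^{N-d-r}$.
Taking $m=\lfloor d/\epsilon\rfloor$ and using \eqref{eq:mode} gives $q\leq8\Gamma\Phi$ for large $N$.

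Take the partition of Lemma~\ref{lem:key} for $d-2$, and add a new interval of length $3-\epsilon$.
Fix a large integer $Q$.
To a full cell with base $B$, assign the index $\iota(B)=\lfloor Q\sum_{y\in B}y\rfloor\bmod Q$.
Inside the new interval, take two consecutive unit intervals starting at distance $(1-\epsilon)\iota(B)/Q$ from its left end.
Refine the cell on these two intervals, using one cell if either holds at least two points, and exact cells otherwise.
For the other cells, leave the new interval unread.
The board has length at most $(2-\epsilon)d$, the partition has cost at most $d$, and its full cells have probability at least $c\Gamma/\sqrt d$.

Use the construction of Lemma~\ref{lem:alg} with $d/T=\epsilon+N^{-2}$.
Let $\Xi$ count the bases of full cells contained in the sample whose region holds exactly $r$ further sample points, none in the new interval.
As in \eqref{eq:full}, and since $(1-2/d)^r\geq1/16$, we have $\Exp[\Xi]\geq c\Gamma\Phi$ for large $N$.

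Consider pairs of counted bases.
There are finitely many regions, which we identify up to null sets.
The union of two distinct regions is longer than $d$ by a fixed amount, and it holds at most $2(d+r)$ sample points.
The expected number of such pairs is therefore $o(\Phi)$ as $N\to\infty$.
Two counted bases with the same region give distinct $(d-2)$-subsets, with equal indices, of the $d+r-2$ points in the old part of that region.
Given their number, these points are independent and uniform.
So the probability of equal indices tends to zero as $Q\to\infty$.
Summing over the old regions, whose number does not depend on $Q$, these pairs contribute at most $o_Q(1)\Phi$.

For large $Q$ and then large $N$, we obtain
\[
\Prob^N[\Xi\geq1]\geq\Exp[\Xi]-\Exp\big[\tbinom\Xi2\big]\geq c\Gamma\Phi/2.
\]
When $\Xi\geq1$, let $\sigma$ delete the $r$ further points of one counted base.
The output is then a full cell, whose risk exceeds $\epsilon$.
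\end{proof}

\section{Conclusion}

We determined the optimal confidence bound for stable, consistent algorithms with compression size $d\geq2$, up to an absolute constant and for all sample sizes and tolerances.
Berger's bound can be lowered, but its order is correct, so the binomial bounds require additional structure such as nondegeneracy or ordering.
With discarding, the previous bound can be improved exponentially in $r$.
The best constant in Theorem~\ref{thm:lower} remains open, as does the optimality of Theorem~\ref{thm:discard} at moderate sample sizes.

\begin{thebibliography}{99}

\bibitem{campi2008} M.~C. Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol.~19, no.~3, pp.~1211--1230, 2008.

\bibitem{calafiore2010} G.~C. Calafiore, ``Random convex programs,'' \emph{SIAM J. Optim.}, vol.~20, no.~6, pp.~3427--3464, 2010.

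\bibitem{campi2011} M.~C. Campi and S.~Garatti, ``A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality,'' \emph{J. Optim. Theory Appl.}, vol.~148, no.~2, pp.~257--280, 2011.

\bibitem{littlestone1986} N.~Littlestone and M.~Warmuth, ``Relating data compression and learnability,'' manuscript, 1986.

\bibitem{floyd1995} S.~Floyd and M.~Warmuth, ``Sample compression, learnability, and the Vapnik--Chervonenkis dimension,'' \emph{Mach. Learn.}, vol.~21, pp.~269--304, 1995.

\bibitem{berger2025} G.~O. Berger, ``Improved compression-based PAC bounds for general scenario decision making,'' arXiv:2501.08884, 2025.

\bibitem{calafiore2026} G.~C. Calafiore, ``Foundations and limits of risk guarantees for scenario decisions,'' arXiv:2612.34351, 2026.

\bibitem{garatti2021} S.~Garatti and M.~C. Campi, ``The risk of making decisions from data through the lens of the scenario approach,'' \emph{IFAC-PapersOnLine}, vol.~54, no.~7, pp.~607--612, 2021.

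\bibitem{campi2023} M.~C. Campi and S.~Garatti, ``Compression, generalization and learning,'' \emph{J. Mach. Learn. Res.}, vol.~24, no.~339, pp.~1--74, 2023.

\bibitem{paccagnan2026} D.~Paccagnan and M.~Tirlea, ``Preferent compression bounds are tight,'' arXiv:2609.36030, 2026.

\bibitem{gartner2008} B.~G\"artner, J.~Matou\v{s}ek, L.~R\"ust, and P.~\v{S}kovro\v{n}, ``Violator spaces: structure and algorithms,'' \emph{Discrete Appl. Math.}, vol.~156, pp.~2124--2141, 2008.

\bibitem{tuza1987} Z.~Tuza, ``Inequalities for two set systems with prescribed intersections,'' \emph{Graphs Combin.}, vol.~3, pp.~75--80, 1987.

\bibitem{kiraly2012} Z.~Kir\'aly, Z.~L. Nagy, D.~P\'alv\"olgyi, and M.~Visontai, ``On families of weakly cross-intersecting set-pairs,'' \emph{Fund. Inform.}, vol.~117, pp.~189--198, 2012.

\bibitem{gartner2001} B.~G\"artner and E.~Welzl, ``A simple sampling lemma: analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, pp.~569--590, 2001.

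\bibitem{calafiore2005} G.~Calafiore and M.~C. Campi, ``Uncertain convex programs: randomized solutions and confidence levels,'' \emph{Math. Program.}, vol.~102, pp.~25--46, 2005.

\bibitem{rodl1985} V.~R\"odl, ``On a packing and covering problem,'' \emph{European J. Combin.}, vol.~6, pp.~69--78, 1985.

\bibitem{margellos2015} K.~Margellos, M.~Prandini, and J.~Lygeros, ``On the connection between compression learning and scenario based single-stage and cascading optimization problems,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~10, pp.~2716--2721, 2015.

\bibitem{clarkson1989} K.~L. Clarkson and P.~W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol.~4, pp.~387--421, 1989.

\end{thebibliography}

\end{document}
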